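\documentclass[10pt]{article}

\usepackage[hmargin=35mm,vmargin=40mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{An asymptotically sharp count of non-efficient \\
    vertices in multiobjective linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Benson's outer approximation algorithm solves a multiobjective linear
    program by building a polytope that has non-efficient vertices as well as
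    the efficient ones. For $p$ objectives and $n$ variables, Burton and Ozlen
    showed that there are at least $2^p-1$ non-efficient vertices and that
    there can be $\Omega(n^{\lfloor (p-1)/2\rfloor})$. In this paper we show
    that, over a wide range of parameters, the worst case is asymptotically
    $2^p$ times McMullen's bound for the feasible polytope itself, even when
    that polytope has dimension far above $p$. In particular, it is
    $\Theta(2^p\varphi^n/\sqrt n)$ for $p\geq n/5$, where $\varphi$ is the
    golden ratio. For fixed $p$ we prove that the worst case has an
    exponential growth rate, and that as $p$ increases this rate converges to
    the growth rate of the maximum number of Nash equilibria in a bimatrix game.
\end{abstract}

\section{Introduction} \label{s-intro}

A multiobjective linear program asks us to maximise $p$ linear functions at once
over a polytope $X$ in $n$ non-negative variables. Its solution is usually
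reported as the list of \emph{efficient extreme outcomes}, which are the
non-dominated vertices of the image of $X$ in objective space.

Benson \cite{benson} finds these outcomes among the vertices of an auxiliary
polytope $Y^\square$. The remaining vertices of $Y^\square$ are computed and then
discarded. Burton and Ozlen \cite{bo} replaced $Y^\square$ by a projective
polytope $T^\leq$ with only $p$ such vertices; see \cite{bpst,csirmaz} for later
algorithms of this kind. To measure the saving, they proved two lower bounds on
the number of non-efficient vertices of $Y^\square$. It is always at least
$2^p-1$, and it can be as large as
$\Phi(p-1,n)=\Omega(n^{\lfloor(p-1)/2\rfloor})$. Here $\Phi(d,n)$ is the maximum
number of vertices of a $d$-dimensional polytope with $n$ facets.

The second bound uses a feasible polytope that fits inside objective space.
Larger counts come from \emph{shadows}, that is, linear images of polytopes of
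higher dimension. The strongest constructions that we know of are the following,
and both transfer to $Y^\square$ up to a constant factor when $p\geq3$.
\begin{itemize}
    \item Murty \cite{murty} and Goldfarb \cite{goldfarb} obtain planar shadows
    with $2^{n/2}$ vertices from $n$ inequalities; see also \cite{ghot}.
    McMullen's theorem \cite{mcmullen} allows about $\varphi^n$, where
    $\varphi=1.6180\ldots$ is the golden ratio.

    \item Amenta and Ziegler \cite{az} obtain planar shadows with $(2n/d)^{d/2}$
    vertices from deformed products of polygons of total dimension $d$. The
    projections of such products to higher dimensions in \cite{sz} have no more
    vertices than this. For large $n$ it is only about
    $\sqrt{\pi d}\,e^{-d/2}$ times $\Phi(d,n)$.
\end{itemize}
In the other direction, there are topological obstructions to preserving all
vertices of certain polytopes under projection \cite{rs}.

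In this paper we close the gap between the lower and upper bounds over a wide
range of parameters. Suppose that $X$ has dimension $d=n-m$. Then $Y^\square$ has
fewer than $2^p\,\Phi(d,n)$ non-efficient vertices. Our main result
(Theorem~\ref{t-main}) is that it can have at least
\[ (1-\varepsilon)\,2^p\,\Phi(d,n) \qquad\text{whenever}\qquad
   p\ \geq\ \frac{3md^2}{(n+m)^2}+\frac{200}{\varepsilon}\sqrt{\min(m,d)}. \]
The first term of this threshold is at most $3d^2/4n$. Thus the two lower bounds
of Burton and Ozlen can be \emph{multiplied}, the dimension $p-1$ in the second
can be raised to order $p^2$ when $n$ is large, and the result is best possible
up to the factor $1-\varepsilon$. Maximising over $m$ gives a worst case of
$\Theta(2^p\varphi^n/\sqrt n)$ for all $p\geq n/5$. The main step is a family of
polytopes whose low-dimensional shadows have almost $\Phi(d,n)$ vertices.

We also treat fixed $p$ with $m$ unrestricted (Theorem~\ref{t-fixed}). The worst
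case is then $\gamma_p^{\,n+o(n)}$ for a constant $\gamma_p$. We prove that
$\gamma_p$ exceeds the Murty--Goldfarb value $\sqrt2$ for $p\geq7$, and that
$\gamma_p$ converges to the growth rate of the maximum number of Nash equilibria
in a non-degenerate bimatrix game. That rate is not known exactly, but it lies
between $1.5537$ and $1.6119$.

Several ingredients come from earlier work. Words built from the blocks $00$,
$11$ and $0110$ are the basis of von Stengel's games with many equilibria
\cite{vs99}. Controlling signs through rapidly growing scales is standard for
deformed products \cite{az} and unions of oriented matroids \cite{lw}. The
passage from games of low rank \cite{kt} to parametric linear programs appears in
\cite{adsul,vs12}; we use it together with a converse. Our upper bound for fixed
$p$ applies McMullen's theorem as Keiding \cite{keiding} does for games, and
Gillis and Glineur \cite{gg} make related use of it for lifts of polytopes.

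Section~\ref{s-prelim} fixes notation and quotes the results that we need.
Section~\ref{s-shadow} constructs the large shadows, and Section~\ref{s-main}
deduces the main theorem. Section~\ref{s-fixed} deals with a fixed number of
objectives, and Section~\ref{s-conc} discusses consequences and open questions.

\section{Preliminaries} \label{s-prelim}

A \emph{feasible polytope in $n$ variables} is a non-empty bounded set
$X=\{\bx\in\R^n \mid A\bx=\mathbf{b},\ \bx\geq\zero\}$. Given a $p\times n$
objective matrix $C$, the \emph{outcome set} is $Y^==CX$. A point of a subset of
$\R^p$ is \emph{efficient} if no other point of that subset is at least as large
in every coordinate. For a point $\widehat\by$ strictly below all of $Y^=$,
Benson's polytope is
\[ Y^\square=\{\bz\in\R^p \mid \widehat\by\leq\bz\leq\by
   \text{ for some } \by\in Y^=\}. \]
Write $[p]=\{1,\ldots,p\}$. For $S\subseteq[p]$, let $e(S)$ be the number of
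efficient vertices of the outcome set when only the objectives in $S$ are kept,
and put $e(\emptyset)=1$.

\begin{theorem}[Burton and Ozlen {\cite[Theorem 4.10]{bo}}] \label{t-bo}
    The number of non-efficient vertices of $Y^\square$ is the sum of $e(S)$
    over all proper subsets $S$ of $[p]$.
\end{theorem}

Let $N(n,m,p)$ be the largest value of this number over all programs with $n$
variables, $p$ objectives and $\dim X=n-m$, and let $N(n,p)=\max_m N(n,m,p)$.

McMullen's upper bound theorem \cite{mcmullen,ziegler} states that a polytope of
dimension $d=n-m\geq1$ with at most $n$ facets has at most
\begin{equation} \label{e-ubt}
    \Phi(d,n)=\binom{m+\lfloor d/2\rfloor}{m}+\binom{m+\lfloor (d-1)/2\rfloor}{m}
\end{equation}
vertices.

A \emph{Gale word} is a binary word with at least one zero, in which any two zeros
are separated by an even number of ones. The number of ones before a zero then
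has the same parity $\beta\in\{0,1\}$ for every zero, and we call $\beta$ the
\emph{type} of the word. Suppose that a Gale word of type $\beta$ has $m$ zeros
and $d$ ones. Delete a one from its initial run of ones if that run has odd
length, and do the same for its final run. What remains is the \emph{core}, an
arbitrary arrangement of $m$ tokens $0$ and $\lfloor(d-\beta)/2\rfloor$ tokens
$11$. The two terms of (\ref{e-ubt}) therefore count the Gale words of the two
types.

Finally, we say that linear functionals $f_1,\ldots,f_h$ \emph{expose} a vertex
of $X$ if it is the unique maximiser over $X$ of some linear combination of them.
Exposed vertices map to distinct vertices of the shadow $(f_1,\ldots,f_h)(X)$.

\section{Large shadows} \label{s-shadow}

Our aim in this section is to expose almost $\Phi(d,n)$ vertices with few
functionals. We first build a polytope with an exposed vertex for every Gale word
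whose prefix sums obey certain bounds. We then show that almost all Gale words do
so.

\subsection{The construction}

Throughout this subsection $n$ is even, and we cut words of length $n$ and
vectors in $\R^n$ into $n/2$ consecutive \emph{pairs}. Fix an integer $s\geq0$
and real numbers $R_1,\ldots,R_{n/2}$.

\begin{defn} \label{d-adm}
    Let $w$ be a Gale word of length $n$. Its \emph{trimmed word} $w'$ is
    obtained by keeping every pair $11$, keeping every two consecutive pairs
    that read $01\,10$, and replacing all other pairs by $00$. Let $r_i$ and
    $r'_i$ count the ones in the first $i$ pairs of $w$ and $w'$ respectively.
    We call $w$ \emph{admissible} if
    \[ r_i<R_i<s+r'_i \qquad\text{for } i=1,\ldots,n/2. \]
\end{defn}

Given scales $\tau_1,\ldots,\tau_{n/2}>0$, define $\bv_0,\bv_1,\ldots\in\R^n$ by
letting the $i$th pair of $\bv_j$ be
\[ \tau_i^{\,j}\,(R_i-j,\ 1). \]
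The first entry changes sign as $j$ passes $R_i$. Indices below $R_i$ will
control the signs of a vertex in this pair, and indices above $R_i$ will control
the signs of the functional that exposes it.

\begin{lemma} \label{l-signs}
    The scales can be chosen so that the following holds for every admissible
    word $w$ and every $i=0,\ldots,n/2$. Restrict all words and vectors to their
    first $i$ pairs. Let $J$ and $J'$ be the positions of the ones in $w$ and
    $w'$, put $r=r_i$ and $r'=r'_i$, and let $\beta$ be the type of the full
    word $w$.
    \begin{itemize}
        \item[(P)] The restrictions of $\bv_1,\ldots,\bv_r$ to $J$ form a basis
        of $\R^J$. The unique combination $\bx=\sum_{j=0}^r\xi_j\bv_j$ with
        $\xi_0=(-1)^\beta$ that vanishes on $J$ is positive outside $J$, and it
        has $(-1)^{\beta+r}\xi_r>0$.

        \item[(D)] The restrictions of $\bv_{s+1},\ldots,\bv_{s+r'}$ to $J'$
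        form a basis of $\R^{J'}$. The unique $\bz$ that vanishes outside $J'$
        and has $\bz\cdot\bv_{s+j}=\delta_{j,1}$ for $1\leq j\leq r'$ is
        positive on $J'$. Its residual
        $\rho=\delta_{r'+1,1}-\bz\cdot\bv_{s+r'+1}$ has $(-1)^{r'}\rho>0$.
    \end{itemize}
    Here $\delta$ is the Kronecker delta.
\end{lemma}

\begin{proof}
    Both statements hold for $i=0$, with $\rho=1$. Suppose that
    $\tau_1,\ldots,\tau_{i-1}$ have been chosen so that they hold for $i-1$.
    There are finitely many words, so it suffices to prove them for $i$, for one
    admissible word, and for all sufficiently large $\tau=\tau_i$. From now on
    $r$, $r'$, $\xi=\xi_r$ and $\rho$ denote the values at stage $i-1$. Put
    $c_j=R_i-j$ and $\bu_j=(c_j,1)$.

    \smallskip\noindent\emph{Statement (P).}
    Let the $i$th pair of $w$ contain $g$ ones. Take as unknowns
    $\xi_1,\ldots,\xi_r$ and $\eta_j=\tau^j\xi_{r+j}$ for $1\leq j\leq g$, and
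    divide the new pair of coordinates of $\bx$ by $\tau^r$. The coordinates of
    $\bx$ are affine functions of the unknowns. As $\tau\to\infty$, the old
    coordinates converge coefficientwise to $\sum_{j\leq r}\xi_j\bv_j$, and the
    new pair converges to $\xi_r\bu_r+\sum_{j\leq g}\eta_j\bu_{r+j}$.

    The limiting equations $\bx_J=\zero$ are thus block triangular. The first
    block is the system of stage $i-1$. Admissibility gives $c_j>0$ for
    $j\leq r+g$, and $\det(\bu_j,\bu_{j+1})=1$ for all $j$. Hence the second
    block is also non-singular, and its solution is as follows.
    \[ \begin{array}{c|c|c|c}
        \text{pair of } w & \text{sign of }\xi & \text{new pair of }\bx
            & \text{last coefficient} \\ \hline
        00 & + & (\xi c_r,\ \xi) & \xi \\
        01 & + & (\xi,\ 0) & -\xi \\
        10 & - & (0,\ -\xi/c_{r+1}) & -\xi c_r/c_{r+1} \\
        11 & \pm & (0,\ 0) & \xi
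    \end{array} \]
    The second column follows from the inductive hypothesis, because the number
    of ones before any zero of $w$ has parity $\beta$. The last row uses
    $\bu_r-2\bu_{r+1}+\bu_{r+2}=\zero$.

    In each row the new coordinates outside $J$ are positive, and the last
    coefficient has the sign of $(-1)^g\xi$. Non-singularity and these strict
    inequalities persist for large $\tau$, as does positivity of the old
    coordinates outside $J$. This proves (P).

    \smallskip\noindent\emph{Statement (D).}
    Now let $g$ count the ones in the $i$th pair of $w'$. If $g=0$ we extend
    $\bz$ by zeros and nothing changes. Otherwise put $a=s+r'+1$, and write the
    new pair of $\bz$ as $\tau^{-a}\zeta$. As $\tau\to\infty$, the first $r'$
    equations converge to those of stage $i-1$. Given their solution, the next
    equation reads $\zeta\cdot\bu_a=\rho$. If $g=2$, the last equation divided
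    by $\tau$ converges to $\zeta\cdot\bu_{a+1}=0$. The new residual divided by
    $\tau^g$ converges to $-\zeta\cdot\bu_{a+g}$.

    Admissibility gives $c_j<0$ for $j\geq a+g-1$. The limiting system is again
    block triangular and non-singular, with the following solution.
    \[ \begin{array}{c|c|c|c}
        \text{pair of } w' & \text{sign of }\rho & \zeta
            & -\zeta\cdot\bu_{a+g} \\ \hline
        01 & + & (0,\ \rho) & -\rho \\
        10 & - & (\rho/c_a,\ 0) & -\rho c_{a+1}/c_a \\
        11 & + & (\rho,\ -\rho c_{a+1}) & \rho
    \end{array} \]
    The second column holds because $w'$ is a concatenation of blocks $00$, $11$
    and $0110$. In each row $\zeta$ is positive where $w'$ has a one, and the
    new residual has the sign of $(-1)^g\rho$. As before, (D) follows for large
    $\tau$.
\end{proof}

\begin{corollary} \label{c-poly}
    Suppose that there is an admissible word with $d$ ones. Then there is a
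    $d$-dimensional feasible polytope $X$ in $n$ variables, together with $s+2$
    linear functionals, with the following property. For each admissible word
    $w$ with $d$ ones, these functionals expose a vertex of $X$ whose zero
    coordinates are exactly the positions of the ones in $w$.
\end{corollary}

\begin{proof}
    Let $U$ be the span of $\bv_0,\ldots,\bv_d$, and put
    $X=\{\bx\in U\mid \bx\geq\zero,\ \one\cdot\bx=1\}$. For an admissible word
    $w$ with $d$ ones, take $J$, $J'$, $r'$, $\bx$ and $\bz$ from
    Lemma~\ref{l-signs} with $i=n/2$.

    The vector $\bx$ is non-zero and vanishes on $J$, so (P) shows that
    $\bv_0,\ldots,\bv_d$ are independent. It also shows that restriction maps
    $U$ onto $\R^J$, with kernel spanned by $\bx$. Adding to $\bx$ a small
    element of $U$ that is positive on $J$ gives a strictly positive vector.
    Hence $\dim X=d$.

    By (D) there is a vector $\by$ that is $0$ outside $J$, is $1$ on
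    $J\setminus J'$, and is orthogonal to $\bv_{s+1},\ldots,\bv_{s+r'}$. For
    small $\eta>0$, the vector $\tilde\bz=\bz+\eta\by$ is positive on $J$ and
    zero elsewhere. The functional $-\tilde\bz$ therefore has
    $\bx/(\one\cdot\bx)$ as its unique maximiser over $X$.

    Admissibility gives $s+r'>d$, so $\tilde\bz\cdot\bv_j=0$ whenever
    $s+2\leq j\leq d$. On $U$, the functional $\tilde\bz$ is thus a combination
    of the coefficients of the $\bv_j$ with $j\leq\min(s+1,d)$. These are at
    most $s+2$ functionals, and they do not depend on $w$.
\end{proof}

\subsection{Counting admissible words}

We now allow $n$ to have either parity. For $m,d\geq1$ with $m+d=n$, put
\[ \mu=\frac{md^2}{(n+m)^2} \qquad\text{and}\qquad \kappa=\min(m,d). \]
Since $(n+m)^2\geq4nm$, we have $\mu\leq\min(m,\,d^2/4n)\leq\kappa$.

\begin{theorem} \label{t-shadow}
    For every $t>0$ there is a $d$-dimensional feasible polytope in $n$
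    variables on which some $h\leq\mu+5t+15$ linear functionals expose at least
    $(1-6\kappa/t^2)\,\Phi(d,n)$ vertices.
\end{theorem}

\begin{proof}
    We may assume that $t^2>6\kappa$. Fix a type $\beta$, and choose a uniformly
    random Gale word of that type with $m$ zeros and $d$ ones. Its core is a
    uniformly random arrangement of $m$ tokens $0$ and
    $k=\lfloor(d-\beta)/2\rfloor$ tokens $11$. Put $\ell=m+k$ and
    $\alpha=k/\ell$, so that $\alpha\leq d/(n+m)$. Let $w$ be the chosen word,
    with an extra one appended if $n$ is odd. Then $w$ is a Gale word of even
    length.

    \smallskip\noindent\emph{Prefix sums.}
    Let $D_j$ count the tokens $11$ among the first $j$ tokens. The proportion
    $(k-D_j)/(\ell-j)$ among the remaining tokens is a martingale, and hence so
    is $(D_j-\alpha j)/(\ell-j)$. For $j=\lfloor\ell/2\rfloor$, the
    hypergeometric variable $D_j$ has variance at most
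    $j\alpha(1-\alpha)\leq\kappa/2$. Kolmogorov's maximal inequality, applied at
    level $t/\ell$, gives
    \[ \Pr\Big[\max_{j\leq\ell/2}|D_j-\alpha j|\geq t\Big]
       \leq\frac{\ell^2}{t^2}\cdot\frac{\kappa/2}{(\ell/2)^2}
       =\frac{2\kappa}{t^2}. \]
    Reversing the core gives the same bound for $j\geq\ell/2$. So with
    probability at least $1-4\kappa/t^2$ we have $|D_j-\alpha j|<t$ for all $j$.
    Suppose that this happens.

    The first $j$ tokens contain $2D_j$ ones among $j+D_j$ letters. With
    $\theta=2k/(m+2k)$ we have
    \[ |2D_j-\theta(j+D_j)|=(2-\theta)\,|D_j-\alpha j|<2t. \]
    Replacing $\theta$ by $d/n$ changes the left side by at most
    $|\theta-d/n|(m+2k)=(d-2k)m/n\leq2$. Every prefix of $w$ consists of an
    initial sequence of tokens and at most three further ones. Therefore
    \begin{equation} \label{e-prefix}
        |r_i-2id/n|<2t+5 \qquad\text{for all } i.
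    \end{equation}

    \smallskip\noindent\emph{Ones lost by trimming.}
    Trimming can only remove the first letter of a run of ones that starts at an
    even position, or the last letter of a run that ends at an odd position. The
    initial and final runs of $w$ therefore lose at most one letter each.

    For $0<j<m$, let the run after the $j$th zero have length $2a_j$. If
    $j+\beta$ is even, this run starts at an odd position and loses nothing. If
    $j+\beta$ is odd and $a_j=1$, it lies in two pairs $01\,10$ and again loses
    nothing. So at most $2W+2$ ones are lost in total, where $W$ counts the
    indices $0<j<m$ with $j+\beta$ odd and $a_j\geq2$.

    At most $m/2$ indices have this parity. For $j\neq j'$ we have
    \[ \Pr[a_j\geq2]=\frac{k(k-1)}{\ell(\ell-1)}\leq\alpha^2, \qquad
       \Pr[a_j,a_{j'}\geq2]=\prod_{i=0}^3\frac{k-i}{\ell-i}
       \leq\Pr[a_j\geq2]^2, \]
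    where these probabilities are zero if $k<2$ or $k<4$ respectively. Hence
    $\operatorname{Var}W\leq\mathbb{E}W\leq m\alpha^2/2\leq\mu/2$. By
    Chebyshev's inequality, $2W<\mu+t$ with probability at least
    $1-2\kappa/t^2$. In that case
    \begin{equation} \label{e-loss}
        r'_i>r_i-(\mu+t+2) \qquad\text{for all } i.
    \end{equation}

    \smallskip\noindent\emph{The polytope.}
    Choose $R_i=2id/n+2t+5$ and $s=\lceil\mu+5t\rceil+12$, neither of which
    depends on $\beta$. Then (\ref{e-prefix}) and (\ref{e-loss}) make $w$
    admissible. Summing over both types, we obtain at least
    $(1-6\kappa/t^2)\,\Phi(d,n)$ admissible words. Note that
    $s+2\leq\mu+5t+15$.

    If $n$ is even, Corollary~\ref{c-poly} finishes the proof. If $n$ is odd, it
    gives a polytope of dimension $d+1$ in $n+1$ variables. The vertices for our
    words all have $x_{n+1}=0$, and each has exactly $d+1$ zero coordinates.
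    Thus $x_{n+1}=0$ defines a facet. This facet is a $d$-dimensional feasible
    polytope in $n$ variables, on which the same vertices are exposed.
\end{proof}

\section{The complexity of $Y^\square$} \label{s-main}

By Theorem~\ref{t-bo}, we gain a further factor of almost $2^p$ if nearly every
subset of the objectives makes all of our exposed vertices efficient. The next
lemma arranges this with about three objectives per functional. The vectors in
its proof are the familiar Gale diagram of a cyclic polytope.

\begin{lemma} \label{l-obj}
    Suppose that $f_1,\ldots,f_h$ expose $M$ vertices of a feasible polytope
    $X$, and let $p>3(h+1)$. Then there are $p$ objectives on $X$ such that
    $e(S)\geq M$ for all but a fraction $8(h+1)/(p-3(h+1))^2$ of the subsets
    $S\subseteq[p]$.
\end{lemma}

\begin{proof}
    Let the $j$th objective be $(-1)^j\sum_{i=1}^h j^{\,i-1}f_i$. Suppose that
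    $S$ contains indices $j_0<\cdots<j_h$ of alternating parity. The vectors
    $(1,j_i,\ldots,j_i^{\,h-1})$ span $\R^h$. They satisfy a linear dependence
    with coefficients $1/\prod_{k\neq i}(j_i-j_k)$, which alternate in sign. The
    corresponding $h+1$ objectives therefore span the same space as the $f_i$
    and satisfy a strictly positive dependence.

    It follows that any combination of the $f_i$ is a strictly positive
    combination of the objectives in $S$. Indeed, we give weight $1$ to the
    other members of $S$, solve for the weights of $j_0,\ldots,j_h$, and add a
    large multiple of the dependence. The unique maximiser of a strictly
    positive weighted sum maps to an efficient vertex of the outcome set, and is
    its only preimage. Hence $e(S)\geq M$.

    Now include each positive integer in $S$ independently with probability
    $\frac12$. Starting from $j_{-1}=0$, let $j_i$ be the least element of $S$
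    above $j_{i-1}$ with the opposite parity. The gaps $j_i-j_{i-1}$ are
    independent, and each equals $2g-1$ with probability $2^{-g}$ for $g\geq1$.
    Each has mean $3$ and variance $8$, so Chebyshev's inequality bounds
    $\Pr[j_h>p]$ by the stated fraction.
\end{proof}

We can now prove our main result.

\begin{theorem} \label{t-main}
    Let $m,d\geq1$, let $n=m+d$, and let $0<\varepsilon<1$. If
    \[ p\ \geq\ \frac{3md^2}{(n+m)^2}+\frac{200}{\varepsilon}\sqrt{\min(m,d)}, \]
    then the maximum number of non-efficient vertices of $Y^\square$ satisfies
    \[ (1-\varepsilon)\,2^p\,\Phi(d,n)\ \leq\ N(n,m,p)\ <\ 2^p\,\Phi(d,n). \]
    The upper bound holds for every $p$.
\end{theorem}

\begin{proof}
    Every vertex of an outcome set is the image of a vertex of $X$. So
    $e(S)\leq\Phi(d,n)$ for all $S$, and Theorem~\ref{t-bo} gives the upper
    bound.

    For the lower bound put $K=200/\varepsilon>200$, and apply
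    Theorem~\ref{t-shadow} with $t=K\sqrt\kappa/30$. Since
    $6\kappa/t^2=5400/K^2\leq27/K$, we obtain $h$ functionals that expose
    $M\geq(1-27/K)\,\Phi(d,n)$ vertices. Moreover,
    \[ h+1\leq\mu+\tfrac16K\sqrt\kappa+16\leq\tfrac12K\kappa
       \qquad\text{and}\qquad
       p-3(h+1)\geq\tfrac12K\sqrt\kappa-48\geq\tfrac14K\sqrt\kappa. \]
    By Lemma~\ref{l-obj}, we can choose objectives with $e(S)\geq M$ for all but
    a fraction $64/K$ of the subsets $S$. Excluding $S=[p]$ costs a further
    fraction $2^{-p}\leq1/K$. By Theorem~\ref{t-bo} there are at least
    $(1-92/K)\,2^p\,\Phi(d,n)$ non-efficient vertices, and $92/K<\varepsilon$.
\end{proof}

For fixed $p$ and all large $n$, the hypothesis holds for every
$d\leq(\varepsilon p/400)^2$. When $p$ grows in proportion to $n$, we can also
choose the dimension that makes $\Phi(d,n)$ largest.

\begin{corollary} \label{c-golden}
    As $n\to\infty$, uniformly over $p\geq n/5$, we have
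    \[ N(n,p)=(1-o(1))\,2^p\max_d\Phi(d,n)
       =\Theta\!\left(2^p\varphi^n/\sqrt n\right). \]
\end{corollary}

\begin{proof}
    Stirling's formula applied to (\ref{e-ubt}) shows that $\max_d\Phi(d,n)$ is
    $\Theta(\varphi^n/\sqrt n)$, and that it is attained with
    $m=(1/\sqrt5+o(1))\,n$. For this $m$ we have
    $3\mu/n\to3\varphi^{-4}/\sqrt5<0.196$. Hence Theorem~\ref{t-main} applies
    with any fixed $\varepsilon$ once $n$ is large.
\end{proof}

\section{A fixed number of objectives} \label{s-fixed}

We turn to the case where $p$ is fixed and both $n$ and $m$ are free. Our
strategy is to compare $N(n,p)$ with a quantity that is supermultiplicative in
$n$, and then to identify that quantity with a count of Nash equilibria.

\subsection{Complementary systems}

\begin{defn}
    A \emph{complementary system} of size $n$ is a pair of affine subspaces
    $\cX,\cZ\subseteq\R^n$ with $\dim\cX+\dim\cZ=n$. Its \emph{rank} is the rank
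    of the dot product as a bilinear form on their two direction spaces. A
    \emph{solution} is a partition $[n]=B\cup J$ such that
    \begin{itemize}
        \item the coordinate projections $\cX\to\R^J$ and $\cZ\to\R^B$ are
        bijective;
        \item the points $\bx\in\cX$ and $\bz\in\cZ$ with $\bx_J=\zero$ and
        $\bz_B=\zero$ have $\bx_B>\zero$ and $\bz_J>\zero$.
    \end{itemize}
    Let $Z_q(n)$ be the maximum number of solutions of a system of size $n$ and
    rank at most $q$, and let $Z(n)=\max_qZ_q(n)$.
\end{defn}

Solutions survive small perturbations of a system. The system $\cX=\{\one\}$,
$\cZ=\R^n$ shows that $Z_q(n)\geq1$.

\begin{lemma} \label{l-compare}
    If $q=p-2$ satisfies $1\leq q\leq n/2$, then
    \[ 2^{1-p}\,Z_q(n-1)\ \leq\ N(n,p)\ \leq\ 2^{p+1}\binom nq Z_q(n). \]
\end{lemma}

\begin{proof}
    For the lower bound, take a system of size $n-1$ and rank at most $q$. Bound
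    the non-negative part of $\cX$ by an inequality $\one\cdot\bx\leq K$ with
    $K$ large. Adding a slack variable gives a feasible polytope in $n$
    variables. For each solution, $\bx$ is the unique maximiser of $-\bz$ over
    this polytope. Modulo constants, the functions on $\cX$ defined by the
    points of $\cZ$ span a space of dimension at most $q+1$. So all of these
    vertices are exposed by $p-1$ functionals.

    We may perturb the exposing combinations to have non-zero coefficients. Some
    sign pattern then occurs for at least a fraction $2^{1-p}$ of the solutions.
    Use the functionals with these signs as the first $p-1$ objectives, choose
    the last objective arbitrarily, and apply Theorem~\ref{t-bo} to $S=[p-1]$.

    For the upper bound it suffices, by Theorem~\ref{t-bo}, to show that $CX$
    has at most $2\binom nqZ_q(n)$ vertices whenever $C$ has $q+1$ rows, some of
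    which may be zero. We may assume that $A$ has $a$ rows, all independent. If
    $n-a<q$, then $X$ has at most $\binom n{n-a}\leq\binom nq$ vertices. So let
    $n-a\geq q$.

    Replace $\mathbf{b}$ by $\mathbf{b}+A\by$ for a small generic $\by>\zero$,
    and replace $C$ by a nearby generic matrix. This moves $CX$ arbitrarily
    little in the Hausdorff metric, so its number of vertices does not drop. All
    feasible bases are now non-degenerate. After negating the first row of $C$
    if necessary, at least half of the vertices of $CX$ are unique maximisers
    for a weight vector of the form $(1,\theta)$ with $\theta\in\R^q$.

    For each such vertex choose an optimal basis $B$, with complement $J$.
    Distinct vertices have distinct bases. Write
    \[ \bz(\bu,\theta)=A^\top\bu-C^\top(1,\theta)
       \qquad\text{for } (\bu,\theta)\in\R^a\times\R^q. \]
    Solving $\bz_B=\zero$ for $\bu$ expresses the reduced costs $\bz_J$ as $n-a$
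    affine functions of $\theta$. Their coefficients are generic because $C$ is.
    The non-empty polyhedron $\{\theta\mid\bz_J\geq\zero\}$ therefore has a
    vertex, at which exactly $q$ of these functions vanish and have independent
    linear parts. Let $I\subseteq J$ index them. For all small $\eta>0$, there
    is a nearby $\theta$ with $\bz_I=\eta\one$ and $\bz_J>\zero$.

    Fix a set $I$ that occurs for at least a fraction $1/\binom nq$ of our
    bases, fix a small $\eta>0$, and put
    \[ \cX=\{\bx\mid A\bx=\mathbf{b}\}, \qquad
       \cZ=\{\bz(\bu,\theta)\mid \bz(\bu,\theta)_I=\eta\one\}. \]
    For each of these bases the map $(\bu,\theta)\mapsto\bz_{B\cup I}$ is
    bijective. Hence $\dim\cZ=a$, and each of these bases gives a solution. The
    directions of $\cZ$ have the form $A^\top\bu-C^\top(0,\theta)$, and
    $A^\top\bu$ is orthogonal to the directions of $\cX$. So the rank is at most
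    $q$, and the bound follows.
\end{proof}

Ranks add under the direct product of two systems. The next lemma shows that a
small deformation cancels the smaller of the two.

\begin{lemma} \label{l-product}
    For all $q$, $n_1$ and $n_2$ we have $Z_q(n_1+n_2)\geq Z_q(n_1)\,Z_q(n_2)$.
\end{lemma}

\begin{proof}
    For $i=1,2$ take a system $(\cX_i,\cZ_i)$ of size $n_i$, with direction
    spaces $L_i,M_i$ and rank $q_i$. We may assume that $q_1\geq q_2$. The dot
    product on $M_1^\perp\times L_1^\perp$ has rank
    \[ \dim M_1^\perp-\dim(M_1^\perp\cap L_1)
       =\dim L_1-\dim(L_1\cap M_1^\perp)=q_1. \]
    Hence there are linear maps $F\colon\R^{n_2}\to M_1^\perp$ and
    $H\colon\R^{n_2}\to L_1^\perp$ with $F\bx\cdot H\bz=\bx\cdot\bz$ for all
    $\bx\in L_2$ and $\bz\in M_2$. For $\eta>0$ put
    \[ \cX=\{(\bx_1+\eta F\bx_2,\ \bx_2)\mid\bx_i\in\cX_i\}, \qquad
       \cZ=\{(\bz_1-\eta H\bz_2,\ \eta^2\bz_2)\mid\bz_i\in\cZ_i\}. \]
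    In the dot product of two direction vectors, the terms in $\eta$ vanish and
    the terms in $\eta^2$ cancel. Only $\bx_1\cdot\bz_1$ remains, so this system
    has rank $q_1$.

    Any solution of the second system fixes $\bx_2$ and $\bz_2$. On the first
    $n_1$ coordinates we are then left with the subspaces $\cX_1$ and $\cZ_1$,
    translated by $O(\eta)$. For small $\eta$, every pair of solutions of the
    two systems therefore gives a solution of $(\cX,\cZ)$.
\end{proof}

\subsection{The growth rate}

A bimatrix game is \emph{non-degenerate} if no mixed strategy has more pure best
responses than the size of its support. Generic games have this property. Let
$G(n)$ be the maximum number of Nash equilibria of a non-degenerate game in which
the two players have $n$ pure strategies in total. Von Stengel \cite{vs99}
constructs non-degenerate $a\times a$ games with $\Omega((1+\sqrt2)^a/\sqrt a)$
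equilibria for even $a$, including one with $75$ equilibria for $a=6$. See
\cite{its} for recent work on small cases.

\begin{lemma} \label{l-games}
    For $n\geq2$ we have $G(n)\leq Z(n)\leq G(n)+1$ and
    $Z(n)\leq3\,(27/4)^{n/4}$. Moreover, $Z_5(12)\geq75$.
\end{lemma}

\begin{proof}
    Given a non-degenerate $a\times b$ game $(P,Q)$, put
    \[ \cX=\{(u\one-P\by,\ \by)\mid u\in\R,\ \one\cdot\by=1\}, \qquad
       \cZ=\{(\bx,\ v\one-Q^\top\bx)\mid v\in\R,\ \one\cdot\bx=1\}. \]
    These have dimensions $b$ and $a$. By non-degeneracy their non-negative
    points have at most $b$ and at most $a$ zero coordinates respectively. An
    equilibrium is a pair of such points whose zeros cover $[a+b]$. It is thus a
    pair of simple vertices with complementary zeros, which is a solution. On
    direction vectors the dot product is $-\bx^\top(P+Q)\by$ with
    $\one\cdot\bx=\one\cdot\by=0$, so the rank is at most $\min(a,b)-1$. This
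    gives $G(n)\leq Z(n)$ and $Z_5(12)\geq75$.

    Conversely, fix one solution $(B,J)$ of a system with at least two. After
    positive rescaling of coordinates, the system reads $\bx_B=\one-P\bx_J$ and
    $\bz_J=\one-Q^\top\bz_B$. Perturb $P$ and $Q$ to be generic. In every other
    solution, $\bz_B$ and $\bx_J$ are non-zero and normalise to an equilibrium
    of $(P,Q)$. Different solutions give different supports, so
    $Z(n)\leq G(n)+1$.

    Finally, one of the two subspaces has dimension $d\leq n/2$. The solutions
    give distinct vertices of its non-negative part, which we can bound with one
    more inequality. With $k=\lfloor d/2\rfloor\leq n/4$, equation~(\ref{e-ubt})
    and the binomial theorem give
    \[ Z(n)\leq2\binom{n+1-k}{k}\leq2\cdot\frac{3^{n+1-k}}{2^{n+1-2k}}
       =3\left(\tfrac32\right)^n\left(\tfrac43\right)^k
       \leq3\left(\tfrac{27}4\right)^{n/4}. \qedhere \]
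\end{proof}

\begin{theorem} \label{t-fixed}
    For each $p\geq3$ the limit $\gamma_p=\lim_{n\to\infty}N(n,p)^{1/n}$ exists.
    The sequence $(\gamma_p)$ is non-decreasing, it has
    $\gamma_7\geq75^{1/12}>1.433$, and
    \[ \sqrt{1+\sqrt2}\ \leq\ \lim_{p\to\infty}\gamma_p
       \ =\ \lim_{n\to\infty}G(n)^{1/n}\ \leq\ (27/4)^{1/4}. \]
    Furthermore, $N(n,p)\leq6\cdot2^p\binom n{p-2}(27/4)^{n/4}$ whenever
    $3\leq p\leq n/2$.
\end{theorem}

\begin{proof}
    By Lemma~\ref{l-product} and Fekete's lemma, $Z_q(n)^{1/n}$ converges to its
    supremum over $n$. The same holds for $Z(n)^{1/n}$. Lemma~\ref{l-compare}
    then shows that $\gamma_p$ exists and equals $\sup_nZ_{p-2}(n)^{1/n}$, which
    is non-decreasing in $p$. Exchanging suprema gives
    \[ \lim_{p\to\infty}\gamma_p=\sup_nZ(n)^{1/n}=\lim_{n\to\infty}Z(n)^{1/n}. \]
    The remaining claims follow from Lemmas~\ref{l-compare} and~\ref{l-games}
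    and von Stengel's bound.
\end{proof}

Since $(27/4)^{1/4}<\varphi$, the last inequality of the theorem shows that the
formula in Corollary~\ref{c-golden} fails by an exponential factor when $p=o(n)$.
The threshold $n/5$ in that corollary is therefore optimal up to a constant
factor.

\section{Conclusions} \label{s-conc}

Theorem~\ref{t-main} gives the asymptotically exact worst case for the number of
vertices that Benson's algorithm discards from its final polytope, throughout the
stated range of parameters. In the extremal programs $Y^\square$ has almost
$2^p\,\Phi(d,n)$ vertices, while the projective polytope $T^\leq$ of Burton and
Ozlen has at most $\Phi(d,n)+p$. When $\Phi(d,n)$ is much larger than $p$, their
framework therefore saves a factor of almost $2^p$, even on programs whose output
is nearly as large as possible.

Theorem~\ref{t-shadow} also limits what can be gained by working in objective
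space at all. For large $n$, reducing the dimension from $d$ to a large multiple
of $\sqrt d$ barely reduces the worst-case number of vertices.

Some questions remain open. We have not optimised the constant $200$, so
Theorem~\ref{t-main} is informative only for large $p$, and we do not know whether
its square root term is needed. For fixed $p$ we have not computed $\gamma_p$;
by Theorem~\ref{t-fixed}, finding its limit is the same problem as finding the
growth rate of $G(n)$. For $3\leq p\leq6$ this paper does not improve the known
lower bound $\gamma_p\geq\sqrt2$. The case $p=3$ concerns planar shadows, and is
closely related to von Stengel's question \cite{vs12} of whether an $a\times a$
non-degenerate game of rank one can have more than $2^a$ equilibria.

\end{document}
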